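# The Effective Number of Tests for Finding Where Effects Occur

Claude

*Autonomous unpublished manuscript*

**Abstract.** The blocks of a randomized experiment often nest within cohorts, sites and districts. We determine how much of the multiple-testing penalty such a tree can remove under strong control of the family-wise error rate (FWER). Suppose that effects cluster in the tree, and that the clustering does not force nearly all blocks under a parent to respond. Then locating the effects is as hard as passing one test at level $e^{-\Lambda}$, to first order in $\Lambda$, where $\Lambda$ is an explicit maximum over depths. One procedure attains this limit for every depth, branching and degree of clustering. It has no tuning parameters and controls the FWER in finite samples. No procedure does better, even when told the clustering and the effect size. For Gaussian block statistics the critical effect is $\sqrt{2\Lambda}$, up to an additive constant that does not depend on the tree. A corresponding limit holds for locating affected groups at any depth. Monotone procedures, including those of Holm and Hommel, the inheritance procedure and fixed top-down schedules, can need a sample of order $\log n$ in each of $n$ blocks where order $\log\log n$ suffices.

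## 1 What does it cost to find where effects occur?

Suppose that a program is randomized within 10 blocks at each of 1,000 sites, and that the overall test rejects. The agency wants a list of the blocks where the program worked, with a guarantee against false entries. Bonferroni charges it for 10,000 tests. If the effects lay in two sites and the agency knew which two, it would pay for 20. What must it pay when it does not know?

Bowers, Kim and Chen (2026) argue that the price should depend on the part of the tree that the effects expose. They test from the root downward and measure that exposure by an *error load*. Their strong-control bounds assume upper bounds on power, together with a conditional form of test validity whose status they leave open. They have withdrawn their guarantee for pruning branches. How much a tree can save, by their method or any other, has remained unanswered.

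We answer that question. In the example, if $b$ blocks respond in each of the two sites, the effective number of tests is
$$\max\{20,\ (10/b)\,1000^{1/b}\}.$$
This is about 10,000, 158, 33 and 20 for $b=1,2,3,4$. It is a first-order description, on the logarithmic scale, in a sense made precise below.

We prove three things. First, we find the effective number of tests for trees of any depth, with one procedure that attains it and a lower bound for all procedures (Theorem 2). The constants in both directions are free of the tree. Second, we show that the same formula governs how far down the tree one can go when single blocks are too weak to detect (Theorem 3). Third, we show that a procedure cannot obtain these savings if stronger evidence never removes a rejection (Theorem 4).

Two lines of work precede ours. One constructs valid procedures. Meinshausen (2008) and Goeman and Finos (2012) pass a fixed error budget through a tree. Duan, Ramdas and Wasserman (2020) prune a tree using masked $p$-values and show gains in simulation. Ignatiadis and Huber (2021), Sengupta and Janson (2026) and Yu and Guo (2026) learn Bonferroni weights from data.

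The other line finds limits for structured signals. It covers unstructured sparsity (Abraham, Castillo and Roquain 2024) and the detection of paths, hierarchical patterns and blocks (Arias-Castro et al. 2008; Singh, Nowak and Calderbank 2010; Kou and Walther 2022). It also covers exact recovery of structured supports (Krishnamurthy 2016; Liu et al. 2025). We know of no earlier sharp limit for locating multi-level clusters under strong FWER control. In that problem the error guarantee must survive when the hoped-for structure is absent.

Section 2 gives the procedure and Section 3 the limits. Sections 4 and 5 discuss their scope. The appendices contain all proofs.

## 2 Testing a Block with Evidence from the Rest of the Tree

### 2.1 Conditions for FWER control

The root has depth 0 and the $n$ blocks are the leaves, all at depth $L$. An uneven hierarchy can be padded with single-child nodes. A node $v$ has $k_v$ children and height $h_v=L-\operatorname{depth}(v)$. A node *meets* a set of blocks if it belongs to the set or has a member of the set beneath it.

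Let $S$ be the set of affected blocks, and call a node affected if it meets $S$. A procedure rejects a set $R$ of blocks and reports every node that meets $R$. Its FWER is $\mathbb P(R\not\subseteq S)$ and its power is $\mathbb E|R\cap S|/|S|$. Strong control means that the FWER is at most $\alpha$ for every $S$. Block $i$ supplies a $p$-value $p_i\in(0,1]$.

**Condition 1 (Independent blocks).** The $p_i$ are independent.

**Condition 2 (Valid tests).** If $i\notin S$, then $\mathbb P(p_i\le u)\le u$ for all $u\in[0,1]$.

Randomization tests satisfy both conditions when blocks are randomized separately and do not interfere with one another.

### 2.2 The procedure

**Score the blocks.** Put
$$\lambda=e^{-2},\qquad Y_i=\max\{2,\log(1/p_i)\},\qquad z_i=\frac{e^{Y_i}}{20\,Y_i^2}.$$
The score is nonincreasing in $p_i$ and satisfies $p_iz_i\le1$. It takes its minimum value $z_*=e^2/80$ whenever $p_i\ge\lambda$.

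**Pool the scores up the tree.** Set $Z_i=z_i$ at a block. At any other node set
$$Z_v=\frac{h_v}{h_v+2}\sum_{\varnothing\ne G\subseteq\operatorname{children}(v)}\frac{|G|!}{k_v^{|G|}}\prod_{c\in G}Z_c . \tag{1}$$
Let $Z=1+Z_{\rm root}$.

**Pass the error budget down.** Write $\partial_iZ=\partial Z/\partial z_i$ and
$$w_i(p)=\frac{\partial_iZ}{\sum_j\partial_jZ}.$$
Let $p^{(i)}$ be the vector of $p$-values with $p_i$ replaced by 1. Reject block $i$ if
$$p_i\le(1-\lambda)\,\alpha\,w_i\big(p^{(i)}\big). \tag{2}$$

By the chain rule, $\partial_iZ$ is a product of one factor for each branch on the path from the root to $i$. Each factor acts as a gate, and it depends only on the evidence in that branch's siblings. A block therefore never helps to open its own gates.

**Theorem 1 (Strong control).** *Under Conditions 1 and 2, procedure (2) has FWER at most $\alpha$ on every tree and for every $S$.*

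Evaluating (1) through elementary symmetric polynomials takes $O(\sum_vk_v^2)$ arithmetic operations. The denominator of $w_i$ is affine in each score. Automatic differentiation therefore gives all the cutoffs in (2) at the same order of cost.

*Remark (Sources of the construction).* Theorem 1 uses a known leave-one-out argument; compare Finner and Gontscharuk (2009), Ignatiadis and Huber (2021) and Sengupta and Janson (2026). The score is, up to a constant, a calibrator in the sense of Vovk and Wang (2021). Recursion (1) is in the spirit of context-tree weighting (Willems, Shtarkov and Tjalkens 1995). Sun and Cai (2009) use Markov posteriors for false discovery rate control. What is new here is this choice of weights and the proof of its optimality.

## 3 The effective number of tests

### 3.1 Describing how effects cluster

Call a tree *layered* if each node at depth $\ell-1$ has $k_\ell\ge2$ children. A *profile* is a sequence of integers $1\le s_\ell\le k_\ell$ for $\ell=1,\dots,L$. Put $m_0=1$ and
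$$m_\ell=s_1\cdots s_\ell,\qquad s=m_L,\qquad b_\ell=s/m_\ell .$$

A *regular pattern* beneath a depth-$\ell$ node is formed by choosing $s_{\ell+1}$ of its children, then $s_{\ell+2}$ children of each of those, and so on. It contains $b_\ell$ blocks. These are the hierarchically sparse supports of Roth et al. (2016).

Let $\mathcal S$ consist of the nonempty sets $S$ such that $|S|\le2s$ and every affected node at depth $\ell-1$ has at least $s_\ell$ affected children, for each $\ell$. Thus the profile states how strongly effects cluster at each depth and, within a factor of two, how many there are.

**Definition 1.** Put $\Gamma_\ell=\sum_{j=\ell}^Lb_j^{-1}\log(k_j/s_j)$, with $\Gamma_{L+1}=0$. Define
$$\Lambda_\ell=\frac{\log(m_{\ell-1}k_\ell)}{b_\ell}+\Gamma_{\ell+1},\qquad \Lambda=\max_{1\le\ell\le L}\Lambda_\ell. \tag{3}$$
The *effective number of tests* is $e^\Lambda$.

A flawless top-down search for a regular pattern would test $m_{\ell-1}k_\ell$ nodes at depth $\ell$. The $b_\ell$ affected blocks beneath an affected node share the cost of that comparison. Each also pays $\Gamma_{\ell+1}$, because its position inside the node is unknown. The most expensive depth sets the price.

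Without clustering, that is when every $s_\ell=1$, formula (3) gives $e^\Lambda=n$. With $g$ sites of $k$ blocks, and $b$ affected blocks in each of $r$ sites, it gives
$$e^\Lambda=\max\{rk,\ (k/b)g^{1/b}\}.$$

### 3.2 The limit, and a procedure that attains it

**Theorem 2.** *Fix $\alpha,\eta\in(0,1)$ and $\theta\in[1/2,1)$. There is a constant $C=C(\alpha,\eta,\theta)$ such that the following statements hold for every layered tree, every profile and every $t\in(0,1]$.*

*(a) Let $S\in\mathcal S$ and assume Conditions 1 and 2. Suppose that*
$$-\frac1t\log\mathbb E[p_j^t]\ \ge\ \Lambda+C\Big\{\frac1t+\log(2+\Lambda)\Big\}\qquad\text{for all }j\in S. \tag{4}$$
*Then procedure (2) rejects each $i\in S$ with probability at least $1-\eta$.*

*(b) Assume $s_L\le\theta k_L$. Let the blocks' data be independent, with law $P_1$ in affected blocks and $P_0$ elsewhere, and let $\mathcal L=dP_1/dP_0$. Suppose that*
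$$\frac1t\log\mathbb E_{P_1}[\mathcal L^t]\ \le\ \Lambda-\frac Ct. \tag{5}$$
*Then every procedure with FWER at most $\alpha$ throughout $\mathcal S$ has power at most $\alpha+\eta$ at some $S\in\mathcal S$.*

The procedure in (a) knows only the tree and $\alpha$. The procedures in (b) may be randomized, may use all the data, and may know the profile, $P_0$ and $P_1$. Power $\alpha$ is available without data, by rejecting everything with probability $\alpha$. We say that effects *can be located* when the conclusion of (a) holds throughout $\mathcal S$, and *cannot be located* when the conclusion of (b) holds.

To compare the two conditions, note that the likelihood-ratio $p$-value is at most $1/\mathcal L$. For that test, the left side of (4) is at least the Rényi divergence of order $1-t$. The left side of (5) is the Rényi divergence of order $1+t$. Both divergences approach the Kullback–Leibler divergence as $t\to0$.

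**Corollary 1.** *Assume $s_L\le\theta k_L$.*

*(i) Let block $i$ supply an independent statistic $X_i\sim N(\mu\mathbf 1\{i\in S\},1)$, with $\mu>0$ and $p_i=1-\Phi(X_i)$. There is $C'=C'(\alpha,\eta,\theta)$ such that effects can be located if $\mu\ge\sqrt{2\Lambda}+C'$ and cannot be located if $\mu\le\sqrt{2\Lambda}-C'$.*

*(ii) Let each block supply $N$ independent observations from $Q_1$ if it is affected and from $Q_0$ otherwise. Assume $0<\chi^2(Q_1\|Q_0)<\infty$ and use likelihood-ratio $p$-values. As $\Lambda\to\infty$, the transition between the two conclusions occurs at*
$$N=\frac{\Lambda}{\mathrm{KL}(Q_1\|Q_0)}+O(\sqrt\Lambda).$$

Appendix A proves part (a). The coefficients in (1) keep the normalizing sum in (2) proportional to $|S|$, however large the tree is. Appendix B proves part (b). It finds a depth at which affected nodes cannot be separated from the unaffected nodes beside them.

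### 3.3 How far down the tree can testing go?

Single blocks are often too small to detect, and the realistic target is a set of sites or cohorts. Fix a depth $d$ and treat its nodes as the blocks. Compute $\Lambda$ from the first $d$ levels, and assume $s_d\le\theta k_d$.

Each node now supplies an independent vector of block statistics. Its law is $N(0,I)$ if the node is unaffected and $N(\mu v,I)$ otherwise. The unknown $v$ may differ between nodes. It lies in a set $\mathcal V$, the orbit of a nonzero vector under a group of coordinate permutations. For example, $\mathcal V$ may contain every arrangement of given block effects allowed by the symmetries of the subtree. These effects may be sparse, dense, nested, unequal or of mixed sign.

Let $\mu_*$ be the smallest $\mu$ at which some test of a *single, prespecified* node at level $e^{-\Lambda}$ has power at least $1/2$ against every $v\in\mathcal V$.

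**Theorem 3.** *For every $\varepsilon>0$ there is $\Lambda_0=\Lambda_0(\varepsilon,\alpha,\eta,\theta)$ with the following property whenever $\Lambda\ge\Lambda_0$. At $\mu=(1+\varepsilon)\mu_*$, the affected depth-$d$ nodes can be located, using the node $p$-values of Appendix C.2. At $\mu=\mu_*/(1+\varepsilon)$, they cannot be located.*

Since $\mu^2$ is proportional to sample size, planning for the whole tree reduces to a power calculation for one node at level $e^{-\Lambda}$. The bound $\Lambda_0$ does not depend on the size of the nodes or on $\mathcal V$.

### 3.4 Why fixed schedules fall short

In the model of Corollary 1(i), call a procedure *monotone* if $X\le X'$ coordinatewise implies $R(X)\subseteq R(X')$. Holm's and Hommel's procedures are monotone. With one-sided pooled tests at the nodes, so are Meinshausen's procedure, the inheritance procedure, and top-down testing with any prespecified levels.

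**Theorem 4.** *There is $C=C(\alpha,\eta)$ such that the following holds. Suppose $0<\mu\le\sqrt{2\log(n/s)}-C$. Then every monotone procedure with FWER at most $\alpha$ for all sets $S$ has power at most $\alpha+\eta$ at some regular pattern beneath the root.*

Lehmann, Romano and Shaffer (2005) study optimality within a class of monotone rules. Rosset et al. (2022) find that optimal rules need not be monotone. Theorem 4 shows that, on a tree, the restriction can change the order of the required sample size.

*Example.* Take a binary tree with $n=2^L$, and choose $s=2^r$ with $2\le L\le s<2L$. Let $s_{L-r}=\dots=s_{L-1}=2$, and let all other $s_\ell$ equal 1. Then $\Lambda_L=\log(2s)$. The $r$ depths above it have $\Lambda_\ell\le\log(2s)$, and the remaining depths have $\Lambda_\ell\le2\log2$. Hence $e^\Lambda=2s<4\log_2n$. Procedure (2) needs $\mu^2\sim2\log\log n$. Every monotone procedure needs $\mu^2\ge(2-o(1))\log n$.

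## 4 Limitations

**Constants.** We have not optimized the constants, and the results do not predict a gain in a trial with a few dozen blocks. Theorem 1 remains true for any nonnegative weights that sum to one and depend on the data through $\min(p_i,\lambda)$. This leaves room for tuning before the data are seen.

**Fully affected parents.** The lower bound needs $s_L\le\theta k_L$, and the upper bound does not. Fully affected subtrees belong to classes covered by both bounds, through the choice $s_L=\lceil k_L/2\rceil$. We do not claim optimality when the analyst is promised that nearly every block under an affected parent responds.

**Irregular trees and unknown shapes.** Theorem 1 and the power bounds in Lemmas 1 and 2 hold on irregular trees. Optimality is proved for layered trees, in the minimax sense over $\mathcal S$. In Theorem 3 the node test depends on $\mathcal V$, although the weights do not.

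## 5 Discussion

The proposal of Bowers, Kim and Chen (2026) is correct in principle: the price of locating clustered effects can be far below the number of blocks. Formula (3) gives that price. Knowing the effect size does not lower it, and not knowing the clustering does not raise it, to first order.

Theorem 4 also shows which of their ideas is needed. A schedule fixed in advance must allow for effects that open gates throughout the tree. Pruning is not monotone, because a quiet branch frees error budget for the other branches. Procedure (2) retains that feature and has a finite-sample guarantee.

## Appendix A. Validity and power of the procedure

### A.1 Proof of Theorem 1

Let $i\notin S$. The weight $w_i(p^{(i)})$ is independent of $p_i$, and it equals $w_i(p)$ when $p_i>\lambda$. Since $\mathbb P(p_i>\lambda)\ge1-\lambda$,
$$\mathbb P(i\in R)\le(1-\lambda)\alpha\,\mathbb E\,w_i(p^{(i)})\le\alpha\,\mathbb E\big[w_i(p)\mathbf 1\{p_i>\lambda\}\big]\le\alpha\,\mathbb E\,w_i(p).$$
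Sum over $i\notin S$ and use $\sum_iw_i=1$. ∎

### A.2 Two bounds that hold on every tree

Write $z^A=\prod_{j\in A}z_j$. Expanding (1) gives $Z_v=\sum_{A\ne\varnothing}\omega_v(A)z^A$, where $A$ ranges over sets of blocks at or beneath $v$ and
$$\omega_v(A)=\prod_u\frac{h_u}{h_u+2}\,\frac{r_u!}{k_u^{r_u}}.$$
The product runs over the non-leaf nodes $u$ at or beneath $v$ that meet $A$. Here $r_u$ is the number of children of $u$ that meet $A$. Put $\omega=\omega_{\rm root}$ and $\omega(\varnothing)=1$, so that $Z=\sum_A\omega(A)z^A$.

**Lemma 1.** *Let $\Psi(p)=\sum_j\partial_jZ/Z$. Under Conditions 1 and 2, $\mathbb E\Psi\le2+8|S|$.*

*Proof.* **Step 1: Add one block.** For a node $c$ of height $h-1$,
$$\sum_j\omega_c(\{j\})=\prod_{a=1}^{h-1}\frac a{a+2}=\frac2{h(h+1)}.$$
Let $A\neq\varnothing$ and $j\notin A$. Let $v$ be the lowest ancestor of $j$ that meets $A$, and let $c$ be its child on the path to $j$. Then
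$$\frac{\omega(A\cup\{j\})}{\omega(A)}=\frac{r_v+1}{k_v}\,\omega_c(\{j\}).$$
There are at most $k_v$ choices of $c$. The sum of $r_v+1$ over the nodes of one height that meet $A$ is at most $2|A|$. Summing over heights gives
$$\sum_{j\notin A}\frac{\omega(A\cup\{j\})}{\omega(A)}\le1+4|A|,$$
where the term 1 covers $A=\varnothing$.

Average this inequality over $A$ with probabilities $\omega(A)z^A/Z$. The left side becomes $\Psi$, and block $j$ lies in $A$ with probability $z_j\partial_jZ/Z$. Hence $\Psi\le1+4n$, and
$$\Psi\le1+4|S|+4\sum_{j\notin S}z_j\partial_jZ/Z. \tag{6}$$

**Step 2: Bound the unaffected blocks.** For $j\notin S$, Condition 2 gives
$$\mathbb Ez_j\le\frac1{40}+\frac{e^2-1}{80}<\frac{1-\lambda}{8}\le\frac18\,\mathbb P(p_j>\lambda).$$
We have $Z(p)\ge Z(p^{(j)})$, with equality when $p_j>\lambda$. The ratio $\partial_jZ/Z(p^{(j)})$ is independent of $p_j$. Therefore
$$\mathbb E\Big[\frac{z_j\partial_jZ}{Z}\Big]\le\mathbb Ez_j\ \mathbb E\Big[\frac{\partial_jZ}{Z(p^{(j)})}\Big]\le\frac18\,\mathbb E\Big[\frac{\partial_jZ}Z\Big].$$
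Taking expectations in (6) yields $\mathbb E\Psi\le1+4|S|+\frac12\mathbb E\Psi$. ∎

Fix a block $i$, with path $u_0,\dots,u_L=i$ from the root. Let $T_\ell=\partial Z_{u_\ell}/\partial z_i$. Let $J_\ell$ count the siblings $c$ of $u_\ell$ for which $Z_c\ge k_{u_{\ell-1}}$.

**Lemma 2.**
$$\frac1{w_i(p^{(i)})}\le\Psi(p^{(i)})\Big\{z_*+\frac1{T_0}+\sum_{\ell=1}^L\frac{2k_{u_{\ell-1}}}{(2+J_\ell)T_\ell}\Big\}.$$

*Proof.* By (1), $Z_{u_{\ell-1}}=a_\ell+g_\ell Z_{u_\ell}$, where $a_\ell$ and $g_\ell$ depend only on the siblings of $u_\ell$. Thus $T_{\ell-1}=g_\ell T_\ell$ and
$$\frac{Z_{u_{\ell-1}}}{T_{\ell-1}}=\frac{a_\ell}{g_\ell T_\ell}+\frac{Z_{u_\ell}}{T_\ell}.$$
Iterating this identity at $z_i=z_*$ gives
$$\frac{Z(p^{(i)})}{\partial_iZ}=z_*+\frac1{T_0}+\sum_{\ell=1}^L\frac{a_\ell}{g_\ell T_\ell}.$$

Write $k=k_{u_{\ell-1}}$. Draw a possibly empty set $G$ of siblings with probability proportional to $|G|!\,k^{-|G|}\prod_{c\in G}Z_c$. Then (1) gives $a_\ell/g_\ell\le k/(1+\mathbb E|G|)$. Given the rest of $G$, the odds that a sibling $c$ belongs to $G$ are at least $Z_c/k$. Hence $\mathbb E|G|\ge J_\ell/2$. Finally, $1/w_i=\Psi Z/\partial_iZ$. ∎

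### A.3 Proof of Theorem 2(a)

Put $M=2(1+\Lambda)$, and adopt the convention $k_0=s_0=1$. Since $\Lambda\ge\Lambda_1\ge\Gamma_1$, definition (3) gives, for $0\le\ell\le L$,
$$b_\ell(\Lambda-\Gamma_{\ell+1})\ge\log\frac{s\,k_\ell}{b_\ell s_\ell}. \tag{7}$$

**Step 1: The weight of a regular pattern.** Let $v$ have depth $\ell$ and height $h=L-\ell$. Since every $k_j\ge2$,
$$2^h\le\prod_{j>\ell}k_j\le b_\ell\exp(b_\ell\Gamma_{\ell+1}).$$
It follows that $h\le Mb_\ell$. This bound holds at every depth.

A regular pattern $A$ beneath $v$ meets $b_\ell/b_{j-1}$ nodes at depth $j-1$, for each $j>\ell$. Use $\log(k_j^{s_j}/s_j!)\le s_j\log(k_j/s_j)+s_j-1$ and $\log(1+2/a)\le2/a$ to obtain
$$-\frac{\log\omega_v(A)}{b_\ell}\le\Gamma_{\ell+1}+\sum_{j>\ell}\Big(\frac1{b_j}-\frac1{b_{j-1}}\Big)+\sum_{a\ge1}\frac2a\min\Big(1,\frac Ma\Big)\le\Gamma_{\ell+1}+2\log M+6. \tag{8}$$

**Step 2: The evidence in a regular pattern.** Choose $x$ with $3/(e^x-1)\le\eta/2$, and take $C\ge\max(x,3)$. Call a set $A\subseteq S$ *strong* if
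$$\frac1{|A|}\sum_{j\in A}\log(1/p_j)\ge\Lambda+C\log(2+\Lambda).$$
Apply Markov's inequality to $\prod_{j\in A}p_j^t$. By (4), a fixed $A$ fails to be strong with probability at most $e^{-x|A|}$.

The function $y-2\log y$ is convex and increasing on $[2,\infty)$. By Jensen's inequality, a strong set satisfies
$$\frac{\log z^A}{|A|}\ge\Lambda+(C-2)\log(2+\Lambda)-2\log(1+C)-\log20. \tag{9}$$

Fix $K\ge1$. By (7)–(9), if $C$ is large enough in terms of $K$ alone, a strong regular pattern beneath a depth-$\ell$ node $v$ satisfies
$$\omega_v(A)z^A\ge\frac{s\,k_\ell}{b_\ell s_\ell}\,M^{(7+\log_2K)b_\ell}\ge Ks\,(L-\ell+1)^2\,\frac{k_\ell}{s_\ell}. \tag{10}$$
The last inequality uses $M\ge2$ and $L-\ell+1\le2Mb_\ell$.

**Step 3: Follow the path to $i$.** Since $S\in\mathcal S$, there is a regular pattern $F$ beneath the root with $i\in F\subseteq S$. Let $F_\ell$ be its part at or beneath $u_\ell$. Consider the event that both of the following hold:

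- Every $F_\ell$ is strong.
- Whenever $s_\ell\ge2$, the part of $F$ beneath a sibling of $u_\ell$ is strong for at least half of the $s_\ell-1$ siblings that meet $F$.

Distinct sets $F_\ell$ have distinct sizes. The depths with $s_\ell\ge2$ have distinct values of $b_\ell$. A union bound, with Markov's inequality for the second requirement, shows that the event fails with probability at most $3\sum_{b\ge1}e^{-xb}\le\eta/2$.

On this event, (10) gives $Z_c\ge k_\ell$ for each strong sibling. Hence $J_\ell\ge(s_\ell-1)/2$, and $2k_\ell/(2+J_\ell)\le4k_\ell/s_\ell$. Also,
$$T_\ell\ge\omega_{u_\ell}(F_\ell)z^{F_\ell}/z_i\ge p_i\,\omega_{u_\ell}(F_\ell)z^{F_\ell},$$
and $z_*\le1=1/T_L$. Therefore $p_i$ times the expression in braces in Lemma 2 is at most
$$\frac1{Ks}\Big(1+4\sum_{a\ge1}a^{-2}\Big)\le\frac8{Ks}.$$

Lemma 1 applies to $p^{(i)}$ because $i\in S$. It gives $\Psi(p^{(i)})\le36s/\eta$ with probability at least $1-\eta/2$. Thus $p_i/w_i(p^{(i)})\le288/(K\eta)$ with probability at least $1-\eta$. Taking $K=288/\{(1-\lambda)\alpha\eta\}$ completes the proof. ∎

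## Appendix B. The lower bound

*Intuition.* We give most parents at one depth an additional affected child. A powerful procedure must find these children, because they look like all the others. We choose the depth so that it cannot tell which parents have one. The fractional-moment estimate below follows a method familiar from multiplicative cascades (Kahane and Peyrière 1976).

We use one standard fact. If two laws have likelihood ratio $W$, their Hellinger affinity is $a=\mathbb E_1W^{-1/2}$, and their total variation distance is at most $\sqrt{1-a^2}$. Affinities multiply over independent components.

### B.1 Finding the bottleneck

Let $D\ge0$ denote the left side of (5). For a set $B$ of blocks beneath a depth-$\ell$ node, let $\pi(B)$ be the product of $s_j/k_j$ over all nodes of depth $j>\ell$ that meet $B$. A uniformly random regular pattern contains $B$ with probability at most $\pi(B)$. This is because $r$ specified children are all chosen with probability at most $(s_j/k_j)^r$.

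For a regular pattern $A$ beneath that node, define
$$U_\ell=\sum_{\varnothing\ne B\subseteq A}\pi(B)^te^{tD|B|},\qquad y_\ell=(s_\ell/k_\ell)^tU_\ell .$$
Then $U_L=e^{tD}$ and $U_{\ell-1}=(1+y_\ell)^{s_\ell}-1$. Call depth $\ell$ *sparse* if $s_\ell\le\theta k_\ell$, and *dense* otherwise. Depth $L$ is sparse by assumption.

**Lemma 3.** *Let $\delta\in(0,1)$ and $\kappa=6/\delta$. If (5) holds with $C\ge2+\log\kappa$, then some sparse depth satisfies $U_\ell\le\delta(m_{\ell-1}k_\ell)^t$.*

*Proof.* Suppose not. At a sparse depth, $U_{\ell-1}\ge y_\ell>\delta m_\ell^t\ge\delta$. At a dense depth, $s_\ell\ge2$ and $y_\ell\ge U_\ell/2$, so $U_{\ell-1}\ge2y_\ell\ge U_\ell$. Induction upward from $U_L\ge1$ gives $U_\ell\ge\delta$ and $y_\ell\ge\delta/2$ at every depth.

For $y\ge\delta/2$ and an integer $r\ge1$, the inequality $r\le2^{r-1}$ gives
$$(1+y)^r-1\le ry(1+y)^{r-1}\le\kappa^{r-1}y^r.$$
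Hence $\kappa U_{\ell-1}\le(\kappa y_\ell)^{s_\ell}$. Taking logarithms and iterating,
$$b_\ell^{-1}\log(\kappa U_\ell)\le\log\kappa+tD-t\Gamma_{\ell+1}.$$
At a sparse depth $\kappa U_\ell\ge(m_{\ell-1}k_\ell)^t$, so $\Lambda_\ell\le D+t^{-1}\log\kappa$.

Definition (3) can be rewritten as $\Lambda_\ell=b_\ell^{-1}\log m_\ell+\Gamma_\ell$. At a dense depth it follows that $\Lambda_\ell\le\Lambda_{\ell+1}+(\log2)/b_\ell$. The sum of $1/b_\ell$ over dense depths is at most 2, since $b_{\ell-1}\ge2b_\ell$ at each of them. Thus
$$\Lambda\le D+t^{-1}\log\kappa+2\log2,$$
which contradicts (5). ∎

### B.2 Proof of Theorem 2(b)

We introduce constants $\gamma,\zeta,\varepsilon,\delta\in(0,1)$ and $m_*$, whose values are fixed in Step 5. Take the depth $\ell$ supplied by Lemma 3, and write $m=m_{\ell-1}$ and $k=k_\ell$.

**Step 1: A random configuration.** Fix the $m$ nodes at depth $\ell-1$ that meet some regular pattern beneath the root, and call them parents. Independently for each parent, choose $s_\ell$ *base* children uniformly. With probability $1-\gamma$, also choose one *extra* child uniformly from the remaining $k-s_\ell$. Plant an independent uniform regular pattern beneath each chosen child, and let $S$ be the union of these patterns. Then $S\in\mathcal S$.

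Averaged over this construction, the FWER is at most $\alpha$. It suffices to bound the average power by $\alpha+\eta$.

Say that a child is *hit* if it meets $R$. All chosen children contain the same number of affected blocks. So $|R\cap S|/|S|$ is at most the fraction of chosen children that are hit. This fraction can only increase if, for each parent without an extra, we count $s_\ell+1$ children and regard them all as hit. For a parent with an extra, the label "extra" is uniform among its chosen children, given $S$ and the data. Therefore
$$\text{average power}\le\gamma+\frac1m\sum_v\mathbb P(v\text{ has an extra child that is hit}). \tag{11}$$

**Step 2: The evidence for an extra child.** Condition on the base children and their patterns. For parent $v$, the likelihood ratio for having an extra against having none is
$$W_v=\frac1{k-s_\ell}\sum_{c\text{ not base}}\mathbb E_{A'}\prod_{j\in A'}\mathcal L_j ,$$
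where $A'$ is a uniform regular pattern beneath $c$.

Suppose $v$ has an extra, with pattern $A$. Condition also on $A$ and on the data in $A$. Every other $\mathcal L_j$ in this expression has mean one. The conditional mean of $W_v$ is therefore at most $1+V/(k-s_\ell)$, where
$$V=\sum_{\varnothing\ne B\subseteq A}\pi(B)\prod_{j\in B}\mathcal L_j .$$
Because $t\le1$, we have $\mathbb EV^t\le U_\ell\le\delta(mk)^t$. Also $k-s_\ell\ge(1-\theta)k$. Put $\delta'=\delta/\{\varepsilon(1-\theta)\}$. Markov's inequality shows that, with probability at least $1-\delta'$, the conditional mean of $W_v$ is at most $1+\varepsilon m$.

Conditional Markov and Jensen inequalities now give, when $v$ has an extra,
$$\mathbb P(W_v>\zeta m)\le\delta'+\frac1{\zeta m}+\frac\varepsilon\zeta,\qquad \mathbb EW_v^{-1/2}\ge\frac{1-\delta'}{\sqrt{1+\varepsilon m}}. \tag{12}$$

**Step 3: Many parents.** Suppose $m\ge m_*\ge1/\zeta$. Call $v$ *suspect* if $W_v\le\zeta m$ and one of its non-base children is hit. Let $\phi$ be the fraction of parents that are suspect.

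Condition on the base, all the data and $R$. The events that the various parents have no extra are then independent, with probabilities $\gamma/\{\gamma+(1-\gamma)W_v\}$. For a suspect parent this probability is at least $\gamma/(\zeta m)$, and the event implies a false rejection. So the conditional probability of no false rejection is at most $e^{-\gamma\phi/\zeta}$.

It follows that $\mathbb P(\phi>\gamma)\le\alpha+e^{-\gamma^2/\zeta}$, and hence $\mathbb E\phi\le\gamma+\alpha+e^{-\gamma^2/\zeta}$. By (11) and (12),
$$\text{average power}\le\alpha+2\gamma+e^{-\gamma^2/\zeta}+\delta'+\frac1{\zeta m_*}+\frac\varepsilon\zeta. \tag{13}$$

**Step 4: Few parents.** Suppose $m<m_*$. Use the construction in which every parent has an extra, so that (11) holds with $\gamma=0$. The average power is then at most the probability that some non-base child is hit.

If no parent has an extra, the configuration still lies in $\mathcal S$, and that probability is at most $\alpha$. By (12), the laws of the base and the data under these two constructions differ in total variation by at most
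$$\big\{1-(1-\delta')^{2m_*}(1+\varepsilon m_*)^{-m_*}\big\}^{1/2}. \tag{14}$$

**Step 5: Choose the constants.** Set $\gamma=\eta/5$. Choose $\zeta$ with $e^{-\gamma^2/\zeta}\le\eta/5$, and then $m_*\ge5/(\zeta\eta)$. Choose $\varepsilon$ and then $\delta$ so small that $\delta'<1$, $\delta'+\varepsilon/\zeta\le\eta/5$, and (14) is at most $\eta$.

In both cases the average power is at most $\alpha+\eta$. All the constants depend only on $\alpha,\eta,\theta$, and so does $C=2+\log(6/\delta)$. ∎

## Appendix C. Remaining proofs

### C.1 Proof of Corollary 1

Markov's inequality gives $p\le1/\mathcal L$ for the likelihood-ratio $p$-value.

(i) The left side of (4) is at least $(1-t)\mu^2/2$, and the left side of (5) equals $(1+t)\mu^2/2$. Put $a=\sqrt{2\Lambda}$ and $t=1/(2+a)$. If $\mu\ge a+C'$, then
$$(1-t)\mu^2/2\ge\Lambda+a(C'-1)/2+C'^2/4.$$
If $0<\mu\le a-C'$, then $a\ge C'$ and
$$(1+t)\mu^2/2\le\Lambda-a(C'-1)/2.$$
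Since $\log(2+\Lambda)\le2+a$, these inequalities imply (4) and (5), respectively, once $C'$ is large.

(ii) The function $\psi(t)=\log\mathbb E_{Q_1}(dQ_1/dQ_0)^t$ is finite on $[-1,1]$. Thus $\psi(t)=t\,\mathrm{KL}(Q_1\|Q_0)+O(t^2)$ near zero. The left side of (4) is at least $-N\psi(-t)/t$, and that of (5) is $N\psi(t)/t$. Take $t=\Lambda^{-1/2}$. ∎

### C.2 Proof of Theorem 3

Let $\rho=1/(1+\varepsilon)$ and $q=1+\rho^{-2}>2$. Define $\mathsf Tf(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,\xi)$, with $\xi$ standard Gaussian. We use two published inequalities for standard Gaussian measure, valid in every dimension:

- $\|\mathsf Tf\|_{q}\le\|f\|_2$ (Nelson 1973).
- For $f\ge0$ and $r'<r<1$ with $\rho^2\le(1-r)/(1-r')$, we have $\|\mathsf Tf\|_{r'}\ge\|f\|_r$ (Borell 1982).

Let $\Omega$ have probability $a$ under $N(0,I)$ and probability $\beta>0$ under $N(\mu v,I)$. Put $f=\mathsf T\mathbf 1_\Omega$. Apply the first inequality to $\mathbf 1_\Omega$. Apply the second to $\mathbf 1_\Omega(\cdot+\mu v)$, with $r=1-\rho$ and $r'=-\varepsilon$. Writing the Gaussian mean as a subscript, we obtain
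$$\mathbb E_0f^q\le a^{q/2},\qquad \mathbb E_{(1+\varepsilon)\mu v}f^{-\varepsilon}\le\beta^{-(1+\varepsilon)}. \tag{15}$$

Let $\mathcal L_\mu$ be the likelihood ratio of the uniform mixture of $N(\mu v,I)$ over $\mathcal V$. It is invariant under the group, so its upper level sets have the same power against every $v$. These Neyman–Pearson tests are therefore maximin. They need no randomization, because $\mathcal L_\mu$ is analytic and nonconstant. Their power is continuous in $\mu$. For $\Lambda>\log2$, the best average power at level $e^{-\Lambda}$ and effect $\mu_*$ is thus exactly $1/2$.

**Step 1: Above the limit.** Let $\Omega$ be the Neyman–Pearson region at $\mu_*$, so that $a=e^{-\Lambda}$ and $\beta=1/2$. Define the node $p$-value by
$$p=\min\{1,\ e^{-q\Lambda/2}f^{-q}\}.$$
It is valid by (15) and Markov's inequality. With $t=\varepsilon/q<1$, at effect $(1+\varepsilon)\mu_*$ and for every $v$,
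$$-t^{-1}\log\mathbb Ep^t\ge q\Lambda/2-t^{-1}(1+\varepsilon)\log2 .$$
Since $q/2>1$, condition (4) holds for large $\Lambda$.

**Step 2: Below the limit.** Let $\mu=\rho\mu_*$, and let $P_1$ be the mixture at $\mu$. For real $u$, take $\Omega=\{\mathcal L_\mu>e^u\}$. Then $a\le e^{-u}$ and $\beta=P_1(\Omega)$, and we may assume $\beta>0$.

Put $f_0=e^{-u/2+\Lambda/q}$. By (15), the test $\{f\ge f_0\}$ has level at most $e^{-\Lambda}$. Its average power at $\mu_*$ is therefore at most $1/2$. The second inequality in (15) then gives $1/2\le f_0^\varepsilon\beta^{-(1+\varepsilon)}$.

With $t=\varepsilon/(4+4\varepsilon)$, this implies
$$P_1(\log\mathcal L_\mu>2\Lambda/q+x)\le2e^{-2tx}\qquad(x\ge0).$$
Integrating gives $\mathbb E_{P_1}\mathcal L_\mu^t\le3e^{2t\Lambda/q}$. Since $2/q<1$, condition (5) holds for large $\Lambda$.

FWER control for every choice of the vectors $v$ implies control under their mixture. Worst-case power is at most average power. Theorem 2(b) therefore applies. ∎

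### C.3 Proof of Theorem 4

Draw a regular pattern $S$ beneath the root uniformly, and draw $i$ uniformly from $S$. By symmetry, $i$ is uniform over all blocks. Let $r=\lceil\eta n/(2s)\rceil$. Form $G$ by adding to $i$ a uniform sample of $r-1$ other blocks. Then
$$\mathbb P(G\cap S\ne\{i\})\le(r-1)s/n\le\eta/2.$$

With one standard Gaussian vector $\xi$, put
$$X=\xi+\mu\mathbf 1_S,\qquad X'=\xi+\mu\mathbf 1_{G^c\cup\{i\}}.$$
If $G\cap S=\{i\}$, then $X\le X'$. By monotonicity, the average power satisfies
$$\mathbb P\{i\in R(X)\}\le\eta/2+\mathbb P\{R(X')\cap G\ne\varnothing\}. \tag{16}$$

Given $G$, the block $i$ is uniform in $G$. Compare the law of $X'$ with the law whose affected set is exactly $G^c$. Under the latter, $R$ intersects $G$ with probability at most $\alpha$.

The likelihood ratio of the two laws is $r^{-1}\sum_{j\in G}e^{\mu X_j'-\mu^2/2}$. By conditional Jensen, their affinity is at least
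$$\mathbb E\big(1+r^{-1}e^{\mu^2/2+\mu\xi_i}\big)^{-1/2}.$$
Put $a=\sqrt{2\log(n/s)}$, so that $\mu\le a-C$ and $a\ge C$. When $\xi_i\le C/4$,
$$\mu^2/2+\mu\xi_i-\log r\le-C^2/4+\log(2/\eta).$$
The affinity therefore tends to one as $C\to\infty$, uniformly over trees. For large $C$ the total variation distance is at most $\eta/2$, and (16) is at most $\alpha+\eta$. ∎
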